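# A Short Proof of the Lower Bound for Distribution-Free Learning of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Long and Long's $\frac{d-o(1)}{m}$ lower bound on the expected error of properly learning a linear classifier in $\mathbf{R}^d$ from $m$ examples. One counting argument covers every $d$, gives the explicit bound $\frac{d(m+1)}{(m+d)(m+d+1)}$, and also applies to improper learners.

**Keywords:** Linear classifiers, minimax lower bounds, Ramsey's theorem.

## 1. Introduction

We consider the problem of learning a halfspace from random examples. A learner sees $m$ independent draws from an unknown distribution $D$ on $\mathbf{R}^d$, labeled by an unknown linear classifier $f$, and responds with a linear classifier $h$. It makes a mistake if $h$ and $f$ disagree on a fresh draw from $D$. We write $\mathrm{opt}_d(m)$ for the minimax probability of a mistake, which is defined precisely in Section 2.

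Long and Long (2020) gave the bounds

$$\frac{d-o(1)}{m} \leq \mathrm{opt}_d(m) \leq \frac{d+1}{m+1}. \tag{1}$$

The lower bound is their main theorem. For $d=1$, they put the learner into a normal form and then build a hard distribution point by point, with a case analysis at each step. For $d>1$, they place a copy of this construction on each coordinate axis and apply a Hoeffding bound.

Here we prove directly that

$$\mathrm{opt}_d(m) \geq \frac{d(m+1)}{(m+d)(m+d+1)},$$

which implies the lower bound in (1).

We put the data on the curve $(t,t^2,\dots,t^d)$, where the sign of a polynomial with $d$ roots is a linear classifier, and we draw the roots from the same distribution as the data. If the test point is next to a root, exchanging the two reverses the correct answer and leaves the training set unchanged. By Ramsey's theorem, we can choose the distribution so that the exchange has almost no effect on the learner's prediction. The test point is next to a root with probability about $2d/m$, and the learner is then wrong about half of the time.

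This argument needs no normal form, case analysis, reduction to one dimension or concentration inequality. Its only tool is Ramsey's theorem, whose one-paragraph proof is recalled in Appendix A.

Avoiding the reduction also closes a gap. A single proper learner has error at most $\frac{1}{m+1}$ on all of the coordinate-axis instances used by Long and Long, so those instances cannot establish (1) for $d \geq 2$. Appendix B explains this; the proof does not depend on it.

**Related work.** Helmbold and Long (2012) proved a lower bound of $\frac{1/\sqrt{e}-o(1)}{m}$ for learning thresholds with arbitrary hypotheses. The case $d=1$ of our proof raises this to $\frac{1}{m+2}$. The use of Ramsey's theorem to make an algorithm depend only on the order of its inputs goes back to Yao (1981) and Moran et al. (1985). Our Lemma 2, which we prove in full, is a version of the homogeneous-set lemma of Alon et al. (2019) from private learning. Livni and Moran (2020) extended that lemma to arbitrarily ordered and labeled samples, and used the uniform distribution on a homogeneous set, as we do, to show a limitation of PAC-Bayes bounds. Random targets are a standard device in lower bounds (Ehrenfeucht et al., 1989), and viewing polynomials as linear classifiers is classical (Cover, 1965). Averaging over permutations, and pairing labelings that differ only at the test point, are ideas from the study of the one-inclusion graph (Haussler et al., 1994; Li et al., 2001). Our contribution is the exchange argument of Section 4, which obtains the constant $d$ from these ingredients.

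## 2. Preliminaries and main result

Let $F_d$ consist of the classifiers $\mathbf{R}^d \to \{-,+\}$ whose positive region has the form $\{\mathbf{x} : \mathbf{w}\cdot\mathbf{x} \geq b\}$, with $\mathbf{w} \in \mathbf{R}^d$ and $b \in \mathbf{R}$.

A *training set* is a finite sequence of members of $\mathbf{R}^d \times \{-,+\}$. A *learner* $A$ takes a training set $S$ and outputs a possibly random $h \in F_d$. We write

$$p(S,\mathbf{x}) = \mathbf{Pr}(h(\mathbf{x}) = +),$$

where the probability is over the learner's own randomness. Our distributions have finite support, so the existence of these probabilities is all the measurability that we use.

For a distribution $D$ and a target $f \in F_d$, denote by $\mathrm{er}_{D,f}(A,m)$ the probability that $A$, trained on $m$ independent draws from $D$ labeled by $f$, misclassifies a further independent draw. Put

$$\mathrm{er}_d(A,m) = \sup_{D,f} \mathrm{er}_{D,f}(A,m), \qquad \mathrm{opt}_d(m) = \inf_A \mathrm{er}_d(A,m).$$

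**Theorem 1** *For all $d, m \geq 1$,*

$$\mathrm{opt}_d(m) \geq \frac{d(m+1)}{(m+d)(m+d+1)} \geq \frac{d - 2d^2/m}{m}.$$

*In particular, $\mathrm{opt}_d(m) \geq \frac{d-o(1)}{m}$ for every $d$. The same bounds hold if learners may output classifiers outside $F_d$.*

The second inequality holds because the middle expression equals $\frac{d}{m}\left(1-\frac{d}{m+d}\right)\left(1-\frac{d}{m+d+1}\right)$. The next two sections prove the first, without using the requirement $h \in F_d$.

## 3. The hard distribution

Fix $d$, $m$ and a learner $A$. Let $n = m+d+1$, and let $N \geq n^2$ be an integer. We identify each positive integer $t$ with the point $(t,t^2,\dots,t^d) \in \mathbf{R}^d$.

Ramsey's theorem (Ramsey, 1930) says that if the $k$-element subsets of an infinite set of positive integers are colored with finitely many colors, then there is an infinite subset whose $k$-element subsets all have the same color. We use it to find a set on which $A$ predicts in nearly the same way throughout each gap between training points.

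**Lemma 2** *There is a set $T$ of $N$ positive integers with the following property. If $S = ((x_1,y_1),\dots,(x_m,y_m))$ has distinct points $x_i \in T$, and $u<v$ are members of $T$ such that $[u,v]$ contains no $x_i$, then*

$$|p(S,u) - p(S,v)| \leq 1/N.$$

**Proof** Color each set of positive integers $\{t_1 < \dots < t_{m+1}\}$ with the table of values

$$\Big\lfloor N \, p\big( ((t_{\pi(1)},y_1),\dots,(t_{\pi(m)},y_m)),\ t_{\pi(m+1)} \big) \Big\rfloor,$$

indexed by the permutations $\pi$ of $\{1,\dots,m+1\}$ and the labelings $y \in \{-,+\}^m$. There are finitely many possible tables, so Ramsey's theorem gives a set $T$ of size $N$ whose $(m+1)$-element subsets all have the same table. The tuples $(x_1,\dots,x_m,u)$ and $(x_1,\dots,x_m,v)$ are in the same relative order. Hence $\lfloor N p(S,u) \rfloor$ and $\lfloor N p(S,v) \rfloor$ are the same entry of that table. ■

Let $D$ be the uniform distribution on $T$.

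## 4. The random target

For *roots* $c = (c_1,\dots,c_d) \in T^d$, let

$$f_c(t) = + \quad \text{if and only if} \quad (t-c_1)(t-c_2)\cdots(t-c_d) \geq 0.$$

The product is an affine function of $(t,t^2,\dots,t^d)$, so this defines a member of $F_d$.

For $z = (x_1,\dots,x_m,x,c_1,\dots,c_d) \in T^n$, let $e(z)$ be the probability that $A$ misclassifies the test point $x$ when the target is $f_c$ and the training points are $x_1,\dots,x_m$. Draw all $n$ entries of $z$ independently from $D$. The worst target is at least as hard as a random one, so

$$\mathrm{er}_d(A,m) \geq \mathbf{E}_c\big[\mathrm{er}_{D,f_c}(A,m)\big] = \mathbf{E}[e(z)]. \tag{2}$$

With probability at least $1-n^2/N$, the entries of $z$ are distinct. Condition on this event and on the set $Z$ of their values. Then $z$ is determined by the *word* that lists the symbols $x_1,\dots,x_m,x,c_1,\dots,c_d$ in increasing order of value, and all $n!$ words are equally likely.

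We form pairs of words by making three choices:

- a root symbol $c_j$;
- an ordering of the $n-2$ symbols other than $x$ and $c_j$;
- one of $m+1$ slots in that ordering, either at the front or immediately after one of $x_1,\dots,x_m$.

Inserting the block $x\,c_j$ into the slot gives one word of the pair, and inserting $c_j\,x$ gives the other (see Figure 1).

$$\begin{array}{l|ccc|cc|cc}
\text{first word} & x_3 & c_2 & x_1 & x & c_1 & x_4 & x_2 \\
\text{labels} & + & & - & - & & + & + \\ \hline
\text{second word} & x_3 & c_2 & x_1 & c_1 & x & x_4 & x_2 \\
\text{labels} & + & & - & & + & + & +
\end{array}$$

*Figure 1: A pair of words for $d=2$ and $m=4$. Only the label of $x$ changes.*

No word arises twice, because the block, and hence all three choices, can be recovered from the word. Indeed, the block consists of $x$ and its left neighbor if $x$ immediately follows a root, and of $x$ and its right neighbor otherwise. We therefore have $d(m+1)(n-2)!$ disjoint pairs.

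The tuples $z$ and $z'$ of a pair differ by exchanging the values of $x$ and $c_j$, which are consecutive members $u<v$ of $Z$. Among all the factors $x_i-c_k$ and $x-c_k$, only $x-c_j$ changes sign. Thus $z$ and $z'$ give the same training set $S$, while their test points $u$ and $v$ get opposite labels. By Lemma 2,

$$e(z)+e(z') \geq 1 - |p(S,u)-p(S,v)| \geq 1-\frac{1}{N}.$$

Summing over the pairs, the conditional expectation of $e(z)$ is at least

$$\left(1-\frac{1}{N}\right)\frac{d(m+1)(n-2)!}{n!}.$$

This holds for every $Z$, so (2) gives

$$\mathrm{er}_d(A,m) \geq \left(1-\frac{n^2}{N}\right)\left(1-\frac{1}{N}\right)\frac{d(m+1)}{(m+d)(m+d+1)}.$$

The left side does not depend on $N$. Letting $N \to \infty$ and taking the infimum over $A$ proves Theorem 1. ■

## Appendix A. Proof of Ramsey's theorem

We recall the standard induction on $k$. The case $k=1$ is the pigeonhole principle. For $k>1$, let $Y_0$ be the given infinite set. For $i=1,2,\dots$, put $a_i = \min Y_{i-1}$, and give each $(k-1)$-element subset $B$ of $Y_{i-1}\setminus\{a_i\}$ the color of $B \cup \{a_i\}$. By induction, there is an infinite $Y_i \subseteq Y_{i-1}\setminus\{a_i\}$ whose $(k-1)$-element subsets all receive one color $\kappa_i$. Every $k$-element subset of $\{a_1,a_2,\dots\}$ with least element $a_i$ then has color $\kappa_i$. Some color equals $\kappa_i$ for infinitely many $i$, and the corresponding $a_i$ form the required set. ■

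## Appendix B. The coordinate-axis embedding

In Section 4 of Long and Long (2020), the negative examples are the points $2\mathbf{e}_i$, where $\mathbf{e}_1,\dots,\mathbf{e}_d$ is the standard basis. The positive examples are the points $(1+t)\mathbf{e}_i$ with $t \in T_i$, for finite sets $T_i \subset [0,1)$ that depend on the learner.

Let $s(\mathbf{x})$ be the sum of the coordinates of $\mathbf{x}$. Consider the proper learner that predicts $+$ exactly when $s(\mathbf{x}) \leq \theta$, where $\theta$ is the largest value of $s$ on a positive training example, or $0$ if there is none. Since $\theta<2$, it classifies every negative point correctly. It therefore errs only if the test point is positive and has a strictly larger value of $s$ than every other positive point among the $m+1$ draws. At most one draw has this property, so by symmetry the probability of a mistake is at most $\frac{1}{m+1}$, whatever the sets $T_i$ are.

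The step that fails is the separate application of the one-dimensional construction to each axis. The set $T_i$ must be chosen in response to the learner's behavior on axis $i$, but that behavior can depend on the other sets $T_k$, so the choices are circular. Theorem 1 shows that the bound stated by Long and Long is nevertheless correct.

## References

Noga Alon, Roi Livni, Maryanthe Malliaris, and Shay Moran. Private PAC learning implies finite Littlestone dimension. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019. arXiv:1806.00949.

Thomas M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14(3):326–334, 1965.

Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

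David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

David P. Helmbold and Philip M. Long. New bounds for learning intervals with implications for semi-supervised learning. In *Proceedings of the 25th Annual Conference on Learning Theory*, PMLR 23:30.1–30.15, 2012.

Yi Li, Philip M. Long, and Aravind Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47(3):1257–1261, 2001.

Roi Livni and Shay Moran. A limitation of the PAC-Bayes framework. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2006.13508.

Philip M. Long and Raphael J. Long. On the complexity of proper distribution-free learning of linear classifiers. In *Proceedings of the 31st International Conference on Algorithmic Learning Theory*, PMLR 117:583–591, 2020.

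Shlomo Moran, Marc Snir, and Udi Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4):938–949, 1985.

Frank P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, s2-30:264–286, 1930.

Andrew C. Yao. Should tables be sorted? *Journal of the ACM*, 28(3):615–628, 1981.
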